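# Minimax Diversification of Risk Contributions: The Worst-Case Price Is Exponential for Symmetric Law-Invariant Deviation Measures Other than Multiples of Standard Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much an investor can lose by following the minimax diversification principle once dependence between assets is taken into account. The investor selects any subset of $n$ assets, holds each of them long or short, and equalizes their contributions to the deviation of the portfolio. The price of this rule is the factor by which it lowers the best ratio of expected return to risk. We prove a dichotomy for symmetric, law-invariant, lower semicontinuous deviation measures that are finite on bounded variables. The worst-case price is at most $n$ for multiples of standard deviation, and it is exponential in $n$ for every other such measure. For absolute and lower semi-absolute deviation it is exactly $2^n-1$, even among uncorrelated assets. For standard deviation, if the eigenvalues of the correlation matrix are at least $1/\kappa$, an elimination algorithm has price $O(\sqrt{\ln(2\kappa)\ln(2n)})$. This order is optimal when $\lceil\log_2\kappa\rceil+2\le\sqrt n$. The worst-case prices carry over to a multi-period model with independent periods, a riskless account and time-additive risk.

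**Keywords:** deviation measure; portfolio selection; minimax diversification; risk parity

**MSC:** 91G10; 91G70

## 1. Introduction

A diversification rule restricts the portfolios that an investor may hold, so it has a cost in terms of the trade-off between return and risk introduced by Markowitz [1]. Konno and Yamazaki [2] measured risk by absolute deviation. Cai et al. [3] then proposed the minimax rule, which controls the largest absolute deviation of any single position. Meng et al. [4] allowed short selling and the general deviation measures of Rockafellar et al. [5], and observed that the efficient portfolios spread risk almost equally over the positions.

Yu et al. [6] brought the minimax rule to several periods. Yang and Luo [7] recently did the same for the model of [4], letting the investor choose standard, absolute or lower semi-absolute deviation in each period. Their optimal portfolios give every long or short position the same deviation, and one formula serves all three measures. As they point out, their risk function ignores correlations. This leaves two questions. How much does equalizing risk cost when risk is that of the whole portfolio? Are the deviation measures still interchangeable?

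With dependent assets, the natural quantities to equalize are the contributions of the positions to portfolio risk. This is risk parity. Maillard et al. [8] studied it for standard deviation, and Bai et al. [9] described its long–short solutions. Cesarone and Tardella [10] related it to a common upper bound on the contributions. Ararat et al. [11] treated absolute deviation, and Cetingoz et al. [12] treated general risk measures. Conditions under which parity is mean-variance optimal appear in [8,13]. For quadratic risk on all $n$ assets, the same equations occur in work on the polarization problem, where averaging identities for their solutions have been found [14,15]. To our knowledge, these works do not determine the worst-case loss when assets may be selected, or its dependence on the deviation measure.

This paper has three main results.

1. Among the symmetric law-invariant measures of Definition 1, only the multiples of standard deviation have a worst-case price that is subexponential in the number of assets (Theorem 1).
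2. For absolute and lower semi-absolute deviation the worst-case price is exactly $2^n-1$, the largest value possible in this class (Theorem 2).
3. For standard deviation, the squared price is at most logarithmic in the number of assets and in the conditioning of the correlation matrix. The bound is constructive, and it is sharp in order over a wide range (Theorem 3).

Thus the three measures used in [7] behave very differently once dependence is included. The exponential lower bounds also hold when the investor may choose arbitrary nonnegative risk budgets.

These are worst-case results, and the markets behind the exponential bounds contain assets that are nearly collinear when measured by the deviation in question. As in [7], we consider only symmetric measures. Unlike [7], we include a riskless account, although the one-period exponential bounds do not need it (Remark 2).

Section 2 formulates the problem. Section 3 states the results and proves the upper bounds, and Section 4 concludes. The lower bounds are proved in Appendices A and B.

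Throughout, the probability space $\Omega$ is atomless, $E$ denotes expectation, $\sigma$ denotes standard deviation, and $\mathbf 1=(1,\dots,1)^T$.

## 2. Notation and Problem Formulation

**Definition 1.** A function $\mathcal D:\mathcal L^2(\Omega)\to[0,\infty]$ is an *admissible deviation measure* if:

- (D1) $\mathcal D(X+c)=\mathcal D(X)$ for every constant $c$;
- (D2) $\mathcal D(0)=0$ and $\mathcal D(cX)=|c|\mathcal D(X)$ for every $c\ne0$;
- (D3) $\mathcal D(X+Y)\le\mathcal D(X)+\mathcal D(Y)$;
- (D4) $\mathcal D(X)>0$ for nonconstant $X$;
- (D5) $\mathcal D$ depends only on the law of its argument, is lower semicontinuous, and is finite on bounded variables.

Conditions (D1)–(D4) are the axioms of [5] together with symmetry. Examples include:

- (a) the standard deviation $\sigma(X)$;
- (b) the absolute deviation $E|X-EX|$;
- (c) the lower semi-absolute deviation $E\max\{EX-X,0\}$, which is half of (b).

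The measures $\|X-EX\|_p$ for $1\le p\le\infty$ and the Gini mean difference are also admissible.

There are $N$ periods, $n$ risky assets and a riskless account with zero interest. In period $t$ the return vector is $R_t$, its mean is $r_t$, and the investor uses an admissible measure $\mathcal D_t$.

**Assumption 1.** The vectors $R_1,\dots,R_N$ are independent and square integrable. For each $t$, we have $r_t\neq0$, every $\mathcal D_t(R_{t,j})$ is finite, and no nontrivial linear combination of the $R_{t,j}$ is constant.

Under this assumption, $\rho_t(x):=\mathcal D_t(R_t^Tx)$ is a norm on $\mathbb R^n$. A strategy chooses the amounts $x_t\in\mathbb R^n$ as bounded measurable functions of $R_1,\dots,R_{t-1}$. Wealth and accumulated risk satisfy

$$V_t=V_{t-1}+R_t^Tx_t,\qquad W_t=W_{t-1}+\rho_t(x_t),\qquad W_0=0. \tag{1}$$

When a single period is considered, we omit $t$ and call $R$ a *market*. A subgradient of $\rho$ at $x\ne0$ is a vector $y$ such that

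$$y^Tx=\rho(x),\qquad y^Tz\le\rho(z)\quad\text{for all }z\in\mathbb R^n. \tag{2}$$

The numbers $x_jy_j$ are the *risk contributions*, and they sum to $\rho(x)$. If $x$ holds $k$ assets, the largest contribution is therefore at least $\rho(x)/k$. Minimax diversification asks for equality.

**Definition 2.** A vector $x\ne0$ with support $A$ is a *parity portfolio* if it has a subgradient $y$ with $x_jy_j=\rho(x)/|A|$ for all $j\in A$. A *parity strategy* is one in which each $x_t$ is almost surely zero or a parity portfolio.

Nonzero multiples of parity portfolios are parity portfolios, and so are all portfolios holding one asset. Put

$$S:=\max_{x\ne0}\frac{r^Tx}{\rho(x)},\qquad \eta:=\max_{x\text{ parity}}\frac{r^Tx}{\rho(x)}. \tag{3}$$

The second maximum exists by Lemma 1 below, and $0<\eta\le S$. The *price* of minimax diversification is $S/\eta$. Its worst case is

$$\Pi_{\mathcal D}(n):=\sup\{S/\eta:\ R\text{ is a market with }n\text{ assets}\}. \tag{4}$$

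The price is unchanged if $\mathcal D$, or any single return $R_j$, is multiplied by a positive constant.

**Remark 1.** The portfolios of [7] equalize the stand-alone deviations $\mathcal D(x_jR_j)$. For $\mathcal D=\sigma$ and uncorrelated assets, this agrees with Definition 2. For correlated assets, the stand-alone rule has unbounded price already when $n=3$, even if assets may be omitted.

Indeed, let $Z_1,Z_2,Z_3$ be uncorrelated with mean zero and variance one. For $0<\varepsilon\le1/2$, take

$$R_1=Z_1,\qquad R_2=Z_2,\qquad R_3=1+\sqrt{1-\varepsilon^2}\,\frac{3Z_1+4Z_2}{5}+\varepsilon Z_3 .$$

Then $S=1/\varepsilon$, whereas every nonzero $x\in\{0,\pm1\}^3$ has $r^Tx/\rho(x)\le5/2$.

## 3. Analytic Bounds

We begin with the standard logarithmic description of parity portfolios (see [8,9,12]).

**Lemma 1.** *For each nonempty $A\subseteq\{1,\dots,n\}$ and each choice of signs on $A$, there is exactly one parity portfolio with this support, these signs and $\rho(x)=1$. It maximizes $\sum_{j\in A}\ln|x_j|$ among such sign patterns subject to $\rho(x)\le1$.*

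**Proof.** A maximizer $x$ exists by compactness, is unique by strict concavity, and satisfies $\rho(x)=1$. Let $k=|A|$ and $y_j=1/(kx_j)$ for $j\in A$. The first-order condition gives $y^Tz\le\rho(z)$ for all $z$ supported in $A$. The Hahn–Banach theorem extends $y$ to a vector satisfying (2).

Conversely, let $x$ be a parity portfolio with $\rho(x)=1$. If $z$ has the same support and signs and $\rho(z)\le1$, the arithmetic–geometric mean inequality gives $\prod_{j\in A}(z_j/x_j)\le(y^Tz)^k\le1$. Hence $x$ is the maximizer. $\square$

Our main result singles out standard deviation.

**Theorem 1.** *Let $\mathcal D$ be admissible.*

1. *If $\mathcal D$ is a multiple of $\sigma$, then $\Pi_{\mathcal D}(n)\le n$ for all $n$.*
2. *Otherwise, there are constants $c>0$ and $\gamma>1$, depending only on $\mathcal D$, such that $\Pi_{\mathcal D}(n)\ge c\gamma^n$ for all $n$.*

Part (1) is proved after Lemma 2, and part (2) in Appendix A. For the measures (b) and (c), the price can be computed exactly.

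**Theorem 2.**

1. *Every admissible $\mathcal D$ satisfies $\Pi_{\mathcal D}(n)\le2^n-1$.*
2. *For absolute and lower semi-absolute deviation, $\Pi_{\mathcal D}(n)=2^n-1$. This remains true if the supremum in (4) is restricted to uncorrelated returns taking finitely many values.*

**Proof of part (1).** Let $S_k$ be the best ratio $r^Tw/\rho(w)$ among portfolios holding at most $k$ assets, with $S_0=0$. Suppose $w$ has support $A$, with $|A|=k$ and $\rho(w)=1$. Let $x$ be the parity portfolio with the same support and signs and with $\rho(x)=1$. By (2),

$$\frac1k\sum_{j\in A}\frac{w_j}{x_j}=y^Tw\le1 .$$

Thus $\theta:=\min_{j\in A}w_j/x_j$ lies in $(0,1]$. The portfolio $w-\theta x$ holds at most $k-1$ assets and has risk at most $2$. It follows that $r^Tw\le\eta+2S_{k-1}$. Hence $S_k\le\eta+2S_{k-1}$, and $S=S_n\le(2^n-1)\eta$. $\square$

Part (2) is proved in Appendix A.

**Remark 2.** The proofs of Theorems 1(2) and 2(2) use only that the contributions $x_jy_j$ are nonnegative. Both lower bounds therefore hold when $\eta$ is maximized over all portfolios with nonnegative contributions, which covers every choice of nonnegative risk budgets. Moreover, the portfolios that witness the large value of $S$ satisfy $\mathbf 1^Tx=1$. The bounds thus also hold when all wealth must be invested in the risky assets.

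We now turn to $\mathcal D=\sigma$. Scale the returns to have variance one, and let $C$ be their correlation matrix. The only subgradient at $x$ is $Cx/\rho(x)$. A parity portfolio with support $A$ can therefore be scaled so that

$$x_j(Cx)_j=1\quad(j\in A),\qquad \rho(x)=\sqrt{|A|}. \tag{5}$$

Write $C_A$ and $r_A$ for the restrictions to $A$. The next lemma shows how to choose the signs.

**Lemma 2.** *Let $p_j>0$ for $j\in A$, and put $w=(C_A+\operatorname{diag}p)^{-1}r_A$. If $x$ has support $A$, satisfies (5), and has $x_jw_j\ge0$ for all $j\in A$, then*

$$r^Tx\ge2\sum_{j\in A}\sqrt{p_j}\,|w_j| .$$

**Proof.** By the symmetry of $C$ and (5),

$$r^Tx=\sum_{j\in A}w_j\big((Cx)_j+p_jx_j\big)=\sum_{j\in A}|w_j|\Big(\frac1{|x_j|}+p_j|x_j|\Big)\ge2\sum_{j\in A}\sqrt{p_j}\,|w_j| .\qquad\square$$

**Proof of Theorem 1(1).** Since $S^2=r^TC^{-1}r$, some unit eigenvector $v$ of $C$, with eigenvalue $\lambda$, satisfies $(r^Tv)^2/\lambda\ge S^2/n$. Apply Lemma 2 to all assets with $p_j=\lambda$. Then

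$$r^Tx\ge2\sqrt\lambda\,|v^Tw|=\frac{|r^Tv|}{\sqrt\lambda}\ge\frac S{\sqrt n}.$$

As $\rho(x)=\sqrt n$, we obtain $\eta\ge S/n$. $\square$

The dichotomy needs only a polynomial bound, and we have not optimized this one. Selecting assets gives a much smaller price unless $C$ is extremely close to singular.

**Theorem 3.** *Let $\mathcal D=\sigma$, $\kappa\ge1$ and $\ell=\lceil\log_2\kappa\rceil+2$.*

1. *If every eigenvalue of $C$ is at least $1/\kappa$, then*
$$\frac S\eta\le\sqrt{\frac{\ell\,(1+\ln n)}2}.$$
*Algorithm 1 finds a parity portfolio meeting this bound in at most $n\ell$ iterations. Each iteration solves one linear system and one convex program.*
2. *For every $n\ge\ell$, some market satisfying this eigenvalue condition has*
$$\frac S\eta\ge\frac1{54}\sqrt{\ell\,\big(1+\ln(n/\ell)\big)}.$$

*The two bounds agree up to an absolute constant when $\ell\le\sqrt n$.*

**Proof of part (1).** Maintain an active set $A$ and penalties $p_j$, starting with all assets and $p_j=1/\kappa$. Define

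$$B=(C_A+\operatorname{diag}p)^{-1},\qquad w=Br_A,\qquad \Psi=r_A^TBr_A .$$

In each iteration, record a portfolio as in Lemma 2 and choose $j\in A$ minimizing $p_jw_j^2$. If $p_j<1$, double $p_j$. Otherwise, remove $j$ from $A$. Each penalty is doubled at most $\ell-2$ times, so $A$ is empty after at most $n\ell$ iterations.

Initially $C+I/\kappa\preceq2C$, so $\Psi\ge S^2/2$. At the end $\Psi=0$.

Let $\hat\eta\le\eta$ be the largest ratio $r^Tx/\rho(x)$ recorded. When $|A|=k$, Lemma 2 shows that the chosen index satisfies

$$p_jw_j^2\le\frac{\hat\eta^2}{4k}. \tag{6}$$

By the Sherman–Morrison formula, increasing $p_j$ by $s$ lowers $\Psi$ by $sw_j^2/(1+sB_{jj})$. A doubling therefore lowers $\Psi$ by at most $p_jw_j^2$. A removal corresponds to $s\to\infty$. Since $B_{jj}\ge1/(1+p_j)$ and $p_j\ge1$ at a removal, it lowers $\Psi$ by

$$w_j^2/B_{jj}\le2p_jw_j^2 .$$

Consider the asset that is removed when $|A|=k$. All its doublings took place while $|A|\ge k$. By (6), the iterations involving it lower $\Psi$ by at most $\ell\hat\eta^2/(4k)$ in total. Summing over the assets gives

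$$\frac{S^2}2\le\frac{\ell\hat\eta^2}4\sum_{k=1}^n\frac1k\le\frac{\ell\hat\eta^2}4(1+\ln n).\qquad\square$$

Part (2) is proved in Appendix B.

**Remark 3.** The eigenvalue condition holds in any factor model in which uncorrelated idiosyncratic terms account for at least a fraction $1/\kappa$ of each variance. The number of factors is irrelevant. For $n=500$ and $\kappa=16$, the price under standard deviation is less than $5$. By Theorem 2(2), even $C=I$ gives no improvement on $2^n-1$ under absolute deviation.

We return to the multi-period model. Let $S_t$ and $\eta_t$ be the quantities (3) for period $t$. For $\Delta>0$, let $\Phi(\Delta)$ be the least value of $E(W_N)$ subject to $E(V_N)\ge V_0+\Delta$. Define $\Phi_{\rm par}(\Delta)$ in the same way over parity strategies.

**Theorem 4.** *Suppose Assumption 1 holds.*

1. *For every strategy $(x_t)$ there is a parity strategy $(\tilde x_t)$ such that, in every period and state,*
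$$r_t^T\tilde x_t=r_t^Tx_t,\qquad \rho_t(\tilde x_t)\le\frac{S_t}{\eta_t}\,\rho_t(x_t).$$
2. *The frontiers are $\Phi(\Delta)=\Delta/\max_tS_t$ and $\Phi_{\rm par}(\Delta)=\Delta/\max_t\eta_t$. For fixed $\mathcal D_1,\dots,\mathcal D_N$,*
$$\sup_{R_1,\dots,R_N}\frac{\Phi_{\rm par}(\Delta)}{\Phi(\Delta)}=\max_{1\le t\le N}\Pi_{\mathcal D_t}(n).$$

**Proof.** Let $\hat x_t$ be a parity portfolio with $\rho_t(\hat x_t)=1$ and $r_t^T\hat x_t=\eta_t$. Taking $\tilde x_t=(r_t^Tx_t/\eta_t)\hat x_t$ proves (1).

By independence, $E(V_N)-V_0=\sum_tE(r_t^Tx_t)$. This is at most $(\max_tS_t)E(W_N)$, and at most $(\max_t\eta_t)E(W_N)$ for a parity strategy. Each bound is attained by trading only in a maximizing period. This gives the two frontiers, whose ratio is at most $\max_tS_t/\eta_t$.

Conversely, fix any market in period $t$ and make the mean vectors of all other periods sufficiently small. The ratio of the frontiers is then $S_t/\eta_t$. $\square$

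The price therefore does not compound over time. However, a single period whose measure is not a multiple of $\sigma$ makes its worst case exponential in $n$. The procedure for a period that uses $\sigma$ is summarized below.

**Algorithm 1** Selection of a Parity Portfolio by Backward Elimination

```
Input:  correlation matrix C; standardized means r; κ with C ⪰ I/κ.
Output: a parity portfolio meeting the bound of Theorem 3(1).

1: A ← {1,…,n};  p_j ← 1/κ for all j.
2: while A is nonempty do
3:    w ← (C_A + diag p)^(-1) r_A.
4:    Record the portfolio of Lemma 1 with support A and the signs of w
      (use + where w_j = 0).
5:    Choose j in A minimizing p_j w_j².
6:    if p_j < 1 then p_j ← 2p_j else remove j from A.
7: end while
8: return the recorded portfolio with the largest expected return.
```

## 4. Conclusions

We measured the cost of minimax diversification when it is applied to risk contributions and the investor is free to choose the assets and their directions. Within the admissible class, the worst-case cost depends sharply on the deviation measure. It is polynomial for multiples of standard deviation, and of order at most $\sqrt{\ln(2n)}$ when the correlation matrix stays uniformly nonsingular. It is exponential for every other admissible measure, and absolute and lower semi-absolute deviation reach the extreme value $2^n-1$. Asymmetric measures, and the exact exponential rates of other symmetric measures, are not determined here.

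## Appendix A

This appendix proves Theorems 1(2) and 2(2). We first construct markets in which parity portfolios are close to multiples of the residuals of successive best hedges. We then choose the hedging problems so that all residuals have a poor return. In the background is the classical fact that, in dimension at least three, orthogonality in a normed space is symmetric only when the norm is Euclidean [16]. That fact is not used in the proofs.

Let $Y_1,\dots,Y_n$ be linearly independent, centered random variables taking finitely many values. Put $F_k=\operatorname{span}(Y_1,\dots,Y_k)$ and $F_0=\{0\}$. Call $Z$ a *residual* if, for some $k$, it minimizes $\mathcal D$ on $Y_k+F_{k-1}$.

**Lemma A1.** *Let $\mu\ne0$ be a linear functional on $F_n$ such that $|\mu(Z)|\le\mathcal D(Z)$ for every residual $Z$. Then*

$$\Pi_{\mathcal D}(n)\ge\|\mu\|:=\max_{0\ne Y\in F_n}\frac{\mu(Y)}{\mathcal D(Y)},$$

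*and markets with finitely many outcomes suffice for this bound.*

**Proof.** For $\varepsilon>0$, put $z_j=j\varepsilon$ and define

$$\tilde R_j=\sum_{l=1}^nz_j^{\,l-1}Y_l,\qquad R_j=\tilde R_j+\mu(\tilde R_j).$$

The Vandermonde matrix is invertible, so the $\tilde R_j$ form a basis of $F_n$. Hence $S=\|\mu\|$ for every $\varepsilon$.

Let $x$ be a best parity portfolio with $\rho(x)=1$, and let $y$ be its subgradient from Definition 2. Put $u_l=\sum_jx_jz_j^{\,l-1}$ for all $l\ge1$. Then

$$U:=\sum_jx_j\tilde R_j=\sum_{l=1}^nu_lY_l,\qquad \mathcal D(U)=1,\qquad \mu(U)=\eta .$$

Define a linear functional $\varphi$ on $F_n$ by $\varphi(\tilde R_j)=y_j$, and write $\varphi_l=\varphi(Y_l)$. By (2), $\varphi\le\mathcal D$ and $\varphi(U)=1$. The contributions are nonnegative and sum to one, so for every $i\ge1$,

$$0\le\sum_{l=1}^n\varphi_lu_{l+i}=\sum_jx_jy_jz_j^{\,i}\le(n\varepsilon)^i. \tag{A1}$$

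The numbers $u_1,\dots,u_n$ and $\varphi_1,\dots,\varphi_n$ are bounded independently of $\varepsilon$, because $\mathcal D$ is a fixed norm on $F_n$. The sequence $(u_l)$ satisfies the linear recurrence with characteristic polynomial $\prod_j(z-z_j)$. The nonleading coefficients of this polynomial tend to zero with $\varepsilon$. Hence $u_l\to0$ for every $l>n$.

Pass to a subsequence $\varepsilon\to0$ along which $U$ and $\varphi$ converge, and keep the same notation for the limits. Then (A1) becomes

$$\sum_{l=1}^n\varphi_lu_{l+i}=0\quad(i\ge1),\qquad u_l=0\quad(l>n).$$

Let $k$ be the largest index with $u_k\ne0$, and let $k'$ be the smallest index with $\varphi_{k'}\ne0$. If $k'<k$, the choice $i=k-k'$ gives $\varphi_{k'}u_k=0$, a contradiction. So $\varphi$ vanishes on $F_{k-1}$, and

$$\mathcal D(U+Y)\ge\varphi(U+Y)=1=\mathcal D(U)\qquad(Y\in F_{k-1}).$$

Thus $U/u_k$ is a residual, and $\mu(U)\le1$. Along the subsequence, $\lim\eta\le1$. $\square$

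In these markets $\mathbf 1^Tx=u_1$ is the coefficient of $Y_1$. It equals one for both test variables used below, as claimed in Remark 2.

**Proof of Theorem 2(2).** It suffices to treat absolute deviation. Fix $0<p<1/2$. Let $\tau\in\{1,\dots,n\}$ satisfy

$$\Pr(\tau=k)=p(1-p)^{k-1}\quad(k<n),\qquad \Pr(\tau=n)=(1-p)^{n-1}.$$

Let $\xi$ be an independent uniform sign, and put

$$Y_1=\xi,\qquad Y_{k+1}=\xi\,1_{\{\tau=k\}}\quad(1\le k<n).$$

For $Z=Y_{k+1}+cY_1+\sum_{i<k}c_iY_{i+1}$, we have

$$\mathcal D(Z)=\sum_{i<k}\Pr(\tau=i)\,|c+c_i|+\Pr(\tau=k)\,|1+c|+\Pr(\tau>k)\,|c| .$$

Since $\Pr(\tau>k)>\Pr(\tau=k)$, the unique minimum has $c=0$ and all $c_i=0$. The residuals are therefore exactly $Y_1,\dots,Y_n$.

Define $\mu(Y_1)=1$ and $\mu(Y_{k+1})=-\Pr(\tau=k)$. The hypothesis of Lemma A1 holds. For $Y=Y_1-Y_2-\dots-Y_n=\xi1_{\{\tau=n\}}$,

$$\frac{\mu(Y)}{\mathcal D(Y)}=\frac{2-(1-p)^{n-1}}{(1-p)^{n-1}}\longrightarrow2^n-1\qquad\text{as }p\uparrow\tfrac12 .$$

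It remains to remove the correlations. Let $R$ be one of the resulting markets, with covariance matrix $\Sigma$. Choose $s$ so that $sI-\Sigma$ is positive definite. Take a centered vector $\zeta$ with finitely many values and covariance $sI-\Sigma$, and an event $G$ of probability $\delta$, with $R,\zeta,G$ independent. The market

$$R^\delta=R+\delta^{-1/2}1_G\,\zeta$$

has mean $r$ and covariance $sI$. Its risk norm satisfies $|\rho^\delta(x)-\rho(x)|\le\sqrt\delta\,E|\zeta^Tx|$. Hence $S^\delta\to S$ as $\delta\to0$.

Along a subsequence, the best unit-risk parity portfolios of $R^\delta$ have a fixed support and converge together with their subgradients. The relations (2) and the conditions on the contributions pass to the limit. Thus $\lim\eta^\delta\le\eta$ along this subsequence, and restricting to uncorrelated markets does not lower the supremum. $\square$

For the general case we need the known inequality (see [17])

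$$\mathcal D\big(E[Y\mid J]\big)\le\mathcal D(Y), \tag{A2}$$

where $J$ takes finitely many values. To verify it, average copies of $Y$ that are conditionally independent given $J$. The averages have deviation at most $\mathcal D(Y)$ and converge in $\mathcal L^2$ to $E[Y\mid J]$. Lower semicontinuity gives (A2).

**Proof of Theorem 1(2).**

*Step 1: a point at which $\mathcal D$ is not Euclidean.* Let $\mathcal H_d$ be the space of centered functions on $\{1,\dots,d\}$ under the uniform law, with $\langle X,Q\rangle=E(XQ)$. By law invariance, $\mathcal D$ defines a norm on $\mathcal H_d$.

For some $d=2^i\ge4$, this norm is not a multiple of $\sigma$. Otherwise, since these spaces are nested, $\mathcal D=c\sigma$ on all of them with a single constant $c$. Represent any $Y\in\mathcal L^2$, in law, as a function of a uniform variable on $[0,1]$. Its dyadic conditional expectations converge to it in $\mathcal L^2$. Lower semicontinuity and (A2) then give $\mathcal D(Y)=c\sigma(Y)$, contrary to the hypothesis.

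Fix such a $d$, and let

$$\mathcal D^\circ(Q)=\max\{\langle Q,X\rangle:\ X\in\mathcal H_d,\ \mathcal D(X)\le1\}.$$

This norm is differentiable almost everywhere. At a point of differentiability, its gradient is the unique maximizer $X$. If the gradient were always parallel to $Q$, the locally Lipschitz function $\mathcal D^\circ/\sigma$ would have zero gradient almost everywhere on the connected set $\mathcal H_d\setminus\{0\}$. It would be constant, and so would $\mathcal D/\sigma$.

Hence there are linearly independent $X,Q\in\mathcal H_d$ with $\mathcal D(X)=\langle Q,X\rangle=1$ such that

$$Z\in\mathcal H_d,\quad\langle Q,Z\rangle=1,\quad\mathcal D(Z)\le1\quad\Longrightarrow\quad Z=X. \tag{A3}$$

Choose $\alpha,\beta\in\mathcal H_d$ satisfying

$$\langle Q,\alpha\rangle=\langle X,\beta\rangle=1,\qquad \langle X,\alpha\rangle=\langle Q,\beta\rangle=0,\qquad X\notin\operatorname{span}(\alpha,\beta). \tag{A4}$$

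To do so, take the basis of $\operatorname{span}(Q,X)$ dual to $(Q,X)$, and add to its first vector a nonzero vector orthogonal to $Q$ and $X$. This is possible because $\dim\mathcal H_d\ge3$. A relation $X=s\alpha+s'\beta$ would force $s=1$, and $X$ would then have a nonzero component along the added vector.

*Step 2: a chain of weakly dependent copies of $X$.* Fix an integer $M$ so large that $\delta:=\sqrt{2/M}$ satisfies $\delta(\|\alpha\|_\infty+\|\beta\|_\infty)<1$. Put $b(k)=\lceil k/M\rceil$, which divides the indices into blocks of length $M$.

Let $\xi_0,\xi_1,\dots$ be independent uniform signs. Given these signs, let $J_1,\dots,J_{n+2M}$ be independent with

$$\Pr(J_k=i\mid\xi)=\frac1d\Big(1+\delta\,\xi_{b(k)}\,\alpha(i)-\delta\,\xi_{b(k)-1}\,\beta(i)\Big),\qquad 1\le i\le d .$$

Each $J_k$ is uniform, so $X_k:=X(J_k)$ is centered and $\mathcal D(X_k)=1$. The $X_k$ are conditionally independent and conditionally nonconstant, and are therefore linearly independent.

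By (A4), $E[X_l\mid\xi]=-\delta\xi_{b(l)-1}$. Regarding conditional expectations given $J_k$ as elements of $\mathcal H_d$, we obtain for $l\ne k$

$$E[X_l\mid J_k]=\begin{cases}\delta^2\beta&\text{if }b(l)=b(k),\\-\delta^2\alpha&\text{if }b(l)=b(k)+1,\\0&\text{otherwise.}\end{cases} \tag{A5}$$

Define

$$Y_1=\sum_{l=1}^{n+2M}2^{-b(l)}X_l,\qquad Y_{k+1}=X_k\quad(1\le k<n).$$

These variables are linearly independent. For $k\le n$, the sum defining $Y_1$ contains the whole of blocks $b(k)$ and $b(k)+1$. Since $M\delta^2=2$, (A5) gives

$$E[Y_1\mid J_k]=2^{-b(k)}T,\qquad T:=X-\alpha+(M-1)\delta^2\beta . \tag{A6}$$

By (A4), $\langle Q,T\rangle=0$, and $T,\beta$ are linearly independent.

*Step 3: no later residual involves $Y_1$.* Let $1\le k<n$, and let

$$Z=X_k+cY_1+\sum_{l<k}c_lX_l$$

be a residual. Then $\mathcal D(Z)\le\mathcal D(X_k)=1$. By (A5) and (A6), for some real $s$,

$$\bar Z:=E[Z\mid J_k]=X+c\,2^{-b(k)}T+s\beta .$$

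We have $\langle Q,\bar Z\rangle=1$, and $\mathcal D(\bar Z)\le1$ by (A2). Hence $\bar Z=X$ by (A3), which forces $c=0$.

*Step 4: the expected returns.* Define $\mu(Y_1)=\mathcal D(Y_1)$ and $\mu(Y_k)=0$ for $k\ge2$. By Step 3, $\mu$ vanishes on every residual other than $Y_1$, so Lemma A1 applies. Consider

$$Y=Y_1-\sum_{l<n}2^{-b(l)}X_l=\sum_{l=n}^{n+2M}2^{-b(l)}X_l\in F_n .$$

Then $\mathcal D(Y)\le(2M+1)2^{-n/M}$. By (A2) and (A6) with $k=1$, we also have $\mu(Y)=\mathcal D(Y_1)\ge\mathcal D(T)/2>0$. Therefore

$$\Pi_{\mathcal D}(n)\ge\frac{\mathcal D(T)}{2(2M+1)}\,2^{n/M}.$$

Neither $T$ nor $M$ depends on $n$. $\square$

## Appendix B

This appendix proves Theorem 3(2). We build one block of assets from a Cauchy matrix and then take uncorrelated copies with decreasing means.

**Proof.** Put $g=1+\lfloor(\log_2\kappa)/9\rfloor$, so that $\ell/11\le g\le\ell$. The block has $g$ assets, with means $a_j=1+j/g$ and covariance matrix $\Gamma_{ij}=1/(a_i+a_j)$. This is the Gram matrix of the functions $e^{-a_js}$ on $(0,\infty)$, so it is positive definite.

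*Conditioning.* Let $C$ be the correlation matrix of the block. Cauchy's determinant formula and the inequality $g^{g-1}/(g-1)!\le e^{g-1}$ give

$$\sqrt{(C^{-1})_{jj}}=\prod_{i\ne j}\frac{a_i+a_j}{|a_i-a_j|}\le\frac{(4g)^{g-1}}{(j-1)!\,(g-j)!}\le(4e)^{g-1}\binom{g-1}{j-1}.$$

Hence $\operatorname{tr}C^{-1}\le(8e)^{2(g-1)}\le2^{9(g-1)}\le\kappa$. Every eigenvalue of $C$ is thus at least $1/\kappa$.

*The best ratio in a block.* With $\Lambda=\operatorname{diag}a$, we have $\Lambda\Gamma+\Gamma\Lambda=\mathbf 1\mathbf 1^T$. Put $v=\Gamma^{-1}\mathbf 1$ and $\nu=\mathbf 1^Tv=v^T\Gamma v$.

Multiplying the identity by $\Gamma^{-1}$ and taking traces gives $\nu=2\sum_ja_j\ge2g$. Evaluating it as a quadratic form at $v$ gives $2a^Tv=\nu^2$. The best squared ratio in the block is therefore at least

$$\frac{(a^Tv)^2}{v^T\Gamma v}=\frac{\nu^3}4\ge2g^3. \tag{A7}$$

*Parity portfolios in a block.* Suppose $x$ has support $A$, with $|A|=k\ge1$ and $x_j(\Gamma x)_j=1$ on $A$. Let $h(s)=\sum_{j\in A}x_j/(s+a_j)$. Then $x_jh(a_j)=1$ for $j\in A$. Comparing poles and residues gives

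$$h(s)h(-s)=\sum_{j\in A}\frac{2a_j}{a_j^2-s^2},\qquad\text{that is,}\qquad -s^2h(s)h(-s)=\sum_{j\in A}\frac{2a_j}{1-a_j^2/s^2}.$$

Letting $s\to\infty$ shows that $(\mathbf 1^Tx)^2=2\sum_{j\in A}a_j\in(0,4k]$. For complex $s$ with $|s|>2$, the last sum in the display has positive real part. Hence the $k-1$ zeros $s_i$ of $h$ satisfy $|s_i|\le2$, and

$$h(s)=(\mathbf 1^Tx)\,\frac{\prod_{i=1}^{k-1}(s-s_i)}{\prod_{j\in A}(s+a_j)} .$$

Comparing the coefficients of $s^{-2}$ at infinity gives

$$|a^Tx|=|\mathbf 1^Tx|\,\Big|\sum_is_i+\sum_{j\in A}a_j\Big|\le8k^{3/2}\le8\sqrt g\,k. \tag{A8}$$

*The market.* Take $m=\lfloor n/g\rfloor$ uncorrelated blocks with covariance $\Gamma$, and give block $i$ the mean vector $a/\sqrt i$. Add $n-mg$ further uncorrelated assets with mean zero. The eigenvalue condition still holds, and (A7) gives $S^2\ge2g^3\sum_{i=1}^m1/i$.

Consider a parity portfolio holding $K$ assets, of which $k_i$ lie in block $i$. Scale it to have standard deviation $\sqrt K$. Its restriction to each block then satisfies (A8).

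List the holdings within the blocks in order of block index. The $l$-th holding lies in a block with $i\ge l/g$. Therefore

$$r^Tx\le8\sqrt g\sum_{i=1}^m\frac{k_i}{\sqrt i}\le8\sqrt g\sum_{l=1}^K\sqrt{\frac gl}\le16g\sqrt K,$$

and so $\eta\le16g$. Finally,

$$\sum_{i=1}^m\frac1i\ge\max\{1,\ln(n/g)\}\ge\frac{1+\ln(n/\ell)}2 .$$

Combining these estimates with $g\ge\ell/11$, we obtain

$$\frac{S^2}{\eta^2}\ge\frac g{128}\sum_{i=1}^m\frac1i\ge\frac{\ell\,\big(1+\ln(n/\ell)\big)}{2816}.$$

Since $2816<54^2$, the theorem follows. $\square$
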